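# Oracle Binning: merging genes safely can require exponentially many loci

Claude

*Autonomous unpublished manuscript*

## Abstract

Binning methods respond to gene tree estimation error by concatenating loci into "supergenes" before a summary method such as ASTRAL is applied. Bayzid et al. (2015) proved that weighted statistical binning is consistent on a fixed set of species as the loci grow in number and length. Their bins come from a bootstrap test and a coloring heuristic, and it is natural to ask how much better bins could achieve.

We prove a lower bound that covers every choice of bins. For any $\mu>0$ we construct species trees on $n$ taxa, with a strict clock and constant population size, for which the following holds with high probability when the number $p$ of genes satisfies $\log n\ll p\le e^{cn}$, for a constant $c>0$. Unbinned ASTRAL on maximum likelihood gene trees returns the species tree. Every weighted binning that merges a fraction $\mu$ of the genes makes ASTRAL miss $\Omega(n)$ branches, even if the bins are chosen by an oracle that knows the true gene trees and species tree. The result holds for fully partitioned and unpartitioned maximum likelihood supergene trees, and for both poorly and well resolved gene trees.

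For well resolved gene trees on this family, we also determine the exact exponential growth rate of $p$ at which safe merging becomes possible. The examples have low mutation rates, and their tree heights and locus lengths grow polynomially in $np$.

## Introduction

Under incomplete lineage sorting (ILS), different loci have different trees. Summary methods estimate a tree for each locus and combine the estimates, so they suffer when single loci carry little signal. Binning trades this error for another: a supergene has more sites than a gene, but its parts may have different histories. Naive binning [1] forms the bins at random, and statistical binning [2] tries to keep conflicting genes apart.

Bayzid, Mirarab, Boussau and Warnow [3] weighted each supergene tree by the size of its bin and proved that the resulting pipeline is consistent. In their proof the sequences become so long that genes share a bin only if they have the same topology. On a large tree with substantial ILS, a dataset may contain no two such genes. Any merging must then join genes that disagree somewhere, and the question is whether good bins can make this harmless.

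**Definition 1:** A **binning** is a partition of the $p$ genes into bins. It **merges a fraction** $\mu$ if at least $\mu p$ genes lie in bins of size two or more.

**Definition 2:** The **supergene tree** $\tau_\beta$ of a set $\beta$ of genes is an unrooted binary topology of maximum likelihood (ML) for their concatenation under the General Time Reversible (GTR) model. Ties are broken uniformly at random, independently for each $\beta$. The analysis is **fully partitioned** if each gene has its own branch lengths and rate matrix, and **unpartitioned** if these are shared. All our results hold for both.

**Definition 3:** Each supergene tree $\tau_\beta$ of a binning receives weight $|\beta|/p$, unless stated otherwise. The **ASTRAL tree** is a binary tree that exactly maximizes the weighted number of quartets shared with the supergene trees [4]. The **unbinned** analysis is the case of singleton bins.

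The closest earlier results are those of Roch, Nute and Warnow [5]. They proved that weighted statistical binning is inconsistent with one site per locus. They also proved that a variant which discards unresolved genes can be positively misleading at any fixed locus length. That example is a four-taxon tree without a clock, on which the unbinned analysis also fails. Inconsistency of a single bin containing all genes is proved in [5] for partitioned ML and in [6] for unpartitioned ML.

There is also empirical evidence. Liu et al. [7] found by simulation that large random bins can mislead, and Adams and Castoe [8] reported that supergenes formed by statistical binning commonly mix different histories. Each of these studies concerns a particular way of forming bins, and leaves open whether a better way would succeed.

Here we allow every way of forming bins. For an explicit family of clock-like model trees with low mutation rates, we obtain three results.

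- Up to an exponential number of genes, the accuracy of every supergene tree is essentially determined by the size of its bin. If the short branches are short enough, every binning that merges a given fraction of the genes loses $\Omega(n)$ branches, although the unbinned analysis loses none once $p\gg\log n$ (Theorem 1 and Corollary 1).
- For well resolved gene trees, we find the exact fraction that can be merged with subexponentially many genes, and the exact exponent needed for each larger fraction (Theorem 2).
- With a support threshold of at least 76% and below 100%, weak signal, and a suitable exponential number of genes, the algorithm of [3] itself loses nearly all the short branches (Theorem 3).

### The model trees

Fix a branch length $f>0$, a signal level $\lambda>0$, and an integer $A\ge2$. Given $m$ and $p$, set

$$n=2m+4,\quad R=np,\quad L=R^{20},\quad H=L^{A},\quad \theta=\frac1{H^2L},\quad k=\lceil\lambda/\theta\rceil .$$

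The species tree $S$ has a **spine** $z_0,z_1,\dots,z_{m+2}$, where $z_j$ is the parent of $z_{j-1}$ and lies at time $H+jL$ before the present. All leaves lie at time zero.

- The node $z_0$ has two leaf children, and each of $z_{m+1},z_{m+2}$ has one.
- For $1\le j\le m$, a branch of length $f$ joins $z_j$ to the parent of two leaves $a_j,a'_j$.

We call these $m$ pairs **the cherries**. Thus $S$ is an ancient radiation with $m$ short branches.

Gene trees follow the multi-species coalescent, with one lineage per species and each pair coalescing at rate 1 in every population. Each gene has $k$ sites, which evolve under the Jukes–Cantor model at rate $\theta$. A gene therefore accumulates about $\lambda$ substitutions per coalescent unit. Its short branches are poorly resolved when $\lambda$ is small and well resolved when $\lambda$ is large.

All limits are taken as $m\to\infty$, with $p=p(m)$ and with $f,\lambda,A$ fixed. "With high probability" means with probability tending to 1.

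The construction draws on three earlier ideas. Liu, Xi and Davis [9] observed in simulations that ILS misleads concatenation especially when two long branches are sisters. Felsenstein [10] showed that ML resembles weighted parsimony at low rates, and low rates are also central to [5, 6]. Trees with many isolated short branches were used for lower bounds on ASTRAL in [11].

## Results and Discussion

### One discordant gene outweighs many concordant genes

A site that supports a cherry can be explained away by parallel substitutions on two long pendant branches. A site that contradicts the cherry is much harder to explain away, because this needs a substitution on the shorter spine. Lemma 3 shows that ML gives the second kind of site at least $A/4$ times the weight of the first.

Within one gene this does no harm, because the two kinds of site do not occur together. Within a bin of bounded size, when $A$ is large, a gene with a contradicting site nearly always removes the cherry from the supergene tree. We say that such a gene **vetoes** the cherry.

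Let $E$ be exponential with mean 1, and put

$$v=\frac23\,e^{-f}\frac{\lambda}{1+\lambda},\qquad u=\frac{\mathbb E\,e^{-\lambda(f-E)_+}}{1+\lambda},\qquad y_b=(1-v)^b-\frac23u^b. \tag{1}$$

Here $v$ is the limiting probability that a gene vetoes a given cherry, and $u$ is the limiting probability that it has no site for or against it. The quantity $y_b$ is the probability that $b$ independent genes yield the cherry if every veto succeeds and ties are resolved at random. Since $u\le1/(1+\lambda)$,

$$y_1-\frac13\ \ge\ \frac23\cdot\frac{\lambda}{1+\lambda}\,(1-e^{-f})\ >\ 0. \tag{2}$$

### The size of a bin determines its accuracy

An oracle would like to group genes whose vetoes fall on the same cherries. Theorem 1 shows that such groups do not exist. When $A$ is large and $p\le e^{cm}$, *every* set of $b$ genes, for every $b$, has a supergene tree with about $y_bm$ of the cherries.

Let $\pi_b$ be the total weight of the bins of size $b$, and set

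$$Y=\sum_b\pi_b\,y_b. \tag{3}$$

If $Y$ stays below $1/3$ by a fixed amount, ASTRAL misses a linear number of cherries however the bins are filled. If $Y$ stays above $1/3$ by a fixed amount and the bins have size $o(p/\log m)$, bins chosen without looking at the data already give the species tree. For small $f$, $y_1$ is barely above $1/3$ and all the other $y_b$ are bounded away from $1/3$ from below. Only a small fraction of the genes can then be merged.

### The number of genes needed to merge safely

As $\lambda\to\infty$ we have $y_b\to q^b$, where $q=1-\frac23e^{-f}$. Define

$$\mu_0=\frac{q-1/3}{q(1-q)},\qquad x_\mu=q-\frac{q-1/3}{\mu}, \tag{4}$$

and, for $q^2\le x\le q$,

$$I_q(x)=x\log\frac{x}{q^2}+2(q-x)\log\frac{q-x}{q(1-q)}+(1-2q+x)\log\frac{1-2q+x}{(1-q)^2}. \tag{5}$$

This is the mutual information of two Bernoulli$(q)$ variables that both equal 1 with probability $x$.

Theorem 2 gives two regimes when $\lambda$ and $A$ are large. A fraction $\mu<\mu_0$ can be merged by pairing genes blindly. A fraction $\mu>\mu_0$ can be merged safely when $(\log p)/m$ is above $I_q(x_\mu)$, and cannot when it is below. The lower bound allows bins of all sizes, and the upper bound needs essentially only pairs. We have $\mu_0<1$ exactly when $f<0.4557\ldots$; Table 1 gives examples.

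| $f$ | Critical fraction $\mu_0$ | Exponent $I_q(1/3)$ for merging every gene |
|---|---|---|
| 0.1 | 0.265 | 0.294 |
| 0.2 | 0.487 | 0.137 |
| 0.3 | 0.691 | 0.048 |

**Table 1. Thresholds for well resolved gene trees.** The value $f=0.1$ is the internal branch length of the 15-taxon simulation in [3].

For small $f$ we have $\mu_0\sim3f$, and this order is the worst possible. On any species tree whose internal branches have length at least $f$, each species quartet leads its rivals by at least $1-e^{-f}$ in the true gene tree distribution. Replacing a fraction $\mu$ of the trees changes a lead by at most $2\mu$. Given enough correct gene trees, merging any fixed fraction below $(1-e^{-f})/2$ is therefore harmless.

### The published algorithm

A binning algorithm can escape these bounds by leaving almost all genes alone. Theorem 3 shows that weighted statistical binning does not always do so. In our model a branch supported by one site has bootstrap support at most $1-2/(3e)+o(1)\approx75.5\%$. A higher threshold hides that branch from the combinability test, but the site still acts as a veto. With weak signal and a suitable exponential number of genes, the algorithm builds large bins and loses nearly every cherry. This holds for every fixed $f$, and hence with arbitrarily little ILS per branch.

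## Conclusions

A better combinability test or coloring cannot give whole-gene binning a general guarantee on large trees. On our examples, a binning either leaves most genes alone, or uses exponentially many genes, or loses a constant fraction of the branches. The unbinned analysis of the same data is exact as soon as $p/\log n\to\infty$.

These are worst-case, finite-sample results. The model depends on $n$ and $p$ through polynomials of high degree, so the results do not conflict with the consistency theorem or the empirical gains in [3]. We analyze exact ASTRAL on ML supergene trees, and not multi-locus bootstrapping. Theorem 3 does not cover the thresholds of 50% and 75% used in [3], although Theorem 1 and the lower bound of Theorem 2 apply to whatever bins those thresholds produce.

The lower bound uses the fact that one partition must serve all branches at once. Methods that bin the genes differently in different parts of the tree are not subject to it. It also remains open whether the bound holds with a mutation rate and locus length independent of $n$ and $p$.

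## Materials and Methods

### Notation

Implied constants may depend on the fixed parameters but not on $m$ or $p$. Throughout, $m$ is sufficiently large. Put $\rho=\theta H$ and $s=\theta L$, so that

$$\rho^2=\theta/L=s/L^2,\qquad \rho s=\theta/H. \tag{6}$$

Let $K$ be the unrooted tree obtained from $S$ by contracting the $m$ short branches. Its edges are pendant edges and spine edges. For $1\le j\le m$, the node $z_j$ has degree four in $K$ and can be resolved by any of three **local splits**. One is the cherry split. The other two are **crossing splits**, and they have at least three taxa on each side.

A site pattern *has split* $\sigma$ if it uses two states and these divide the taxa as $\sigma$ does. Each split has 12 patterns. A pattern is **basic** if it is constant or has a split of $K$, and **local** if it has a local split. At node $j$, a gene is in state $-$ (a veto) if it has a crossing site, in state $+$ if it has a cherry site and no crossing site, and in state $0$ otherwise.

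For an alignment of $\kappa$ sites, let $n_\chi$ be the number of sites with pattern $\chi$. Set $\nu_\chi=\kappa/4$, $\kappa\rho/12$ or $\kappa s/12$ for a constant, pendant or spine pattern, respectively. The alignment is **regular** if

- $k\le\kappa\le pk$;
- $|n_\chi-\nu_\chi|\le R^2\sqrt{\nu_\chi}$ for every basic $\chi$; and
- the remaining sites are all local, and there are at most $R^3$ of them.

In a regular alignment, $\nu_\chi=\Omega(L)$ for every basic $\chi$.

The **ideal model** generates the local sites independently for each gene $g$ and node $j$. Draw independent exponentials $E,E'$ of mean 1. Choose the cherry split if $E<f$, and a uniformly random local split otherwise. Give the chosen split $N_{gj}$ sites, where $N_{gj}$ is Poisson with mean $\lambda((f-E)_++E')$. The states $+,-,0$ then have probabilities $1-u-v$, $v$, $u$.

### Proofs

We first describe the data, then the ML trees, and then the possible binnings.

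**Lemma 1:** With probability $1-O(1/R)$, the following hold together.

(a) The concatenation of every nonempty set of genes is regular.

(b) Under a suitable coupling, the numbers of sites with each local split in each gene agree with the ideal model.

(c) For each gene, a bootstrap replicate is regular with conditional probability $1-O(1/R)$.

*Proof:* At each spine node of each gene, run an independent coalescent as though a single lineage arrived along the spine. It involves at most three lineages. There are $O(R)$ such processes, so with probability $1-O(Re^{-R})$ all finish within time $R<L$. They then determine the gene trees.

Each of these trees refines $K$. In substitution units its pendant lengths are $\rho+O(ns)$, and its spine lengths are $s+O(R\theta)$. Its local edge at $j$ has the split described in the ideal model and length $\theta((f-E)_++E')$.

The total length of each tree is $O(n\rho)$. The probability that any of the $pk$ sites undergoes two substitutions is therefore $O(pkn^2\rho^2)=O(pn^2/L)$. If no site does, every site is basic or local, and the local sites correspond to the substitutions on local edges. Given the trees, the numbers of these substitutions are independent Poisson variables. Replacing $k\theta=\lambda+O(\theta)$ by $\lambda$ costs $O(\theta R^2)$ in total variation, which proves (b). By Markov's inequality, all genes together have at most $R^2$ local sites with probability $1-O(1/R)$.

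Given its tree, the mean of $n_\chi$ for one gene differs from $\nu_\chi$ by $O(nH)$, $O(nL)$ or $O(R)$ for constant, pendant or spine patterns, respectively. The corresponding values of $\sqrt{\nu_\chi}$ have orders $H\sqrt L$, $\sqrt H$ and $\sqrt L$, and $\sqrt H\ge L$. The variance is $O(\nu_\chi)$. Chebyshev's inequality and a union bound over $O(R)$ pairs of genes and basic patterns give $|n_\chi-\nu_\chi|=O(R\sqrt{\nu_\chi})$ for all of them, with probability $1-O(1/R)$.

Summing over at most $p$ genes increases the deviation relative to $\sqrt{\nu_\chi}$ by a factor of at most $\sqrt p$. This proves (a). For (c), apply Chebyshev's inequality to the resampled basic counts and Markov's inequality to the resampled local count. $\square$

Let $Q$ be a GTR model tree, with zero branch lengths allowed, and write $Q(\chi)$ for its pattern probabilities. Its **deviance** on an alignment is

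$$D(Q)=\sum_\chi\psi\big(n_\chi,\kappa Q(\chi)\big),\qquad \psi(a,z)=a\log(a/z)-a+z.$$

This is the negative log-likelihood plus a term that depends only on the data. From $\log t\le t-1$ we get

$$(\sqrt a-\sqrt z)^2\le\psi(a,z)\le(a-z)^2/z. \tag{7}$$

Write $D(t)$ for the infimum of $D(Q)$ over models with topology $t$. We scale each fitted rate matrix so that its largest exit rate is 1. Substitutions are then dominated by a Poisson process of rate 1 on the tree.

**Lemma 2:** For a regular alignment, $D(K)=O(R^5)$. If $D(Q)\le R^7$, then the topology of $Q$ refines $K$, and its base frequencies and off-diagonal rates are $\Theta(1)$. Its pendant lengths are $\Theta(\rho)$, its spine lengths are $\Theta(s)$, and its local lengths are $O(R^7\theta)$.

*Proof:* Take the Jukes–Cantor model on $K$ with pendant lengths $\rho$ and spine lengths $s$. For basic $\chi$ it has $\kappa Q(\chi)=\nu_\chi+O(\sqrt{\nu_\chi})$. By (7), each of the $O(n)$ basic patterns contributes $O(R^4)$ to the deviance.

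The other patterns have total expected count $O(\kappa n^2\rho^2)=O(1)$. A cherry pattern can be produced by two pendant substitutions, and a crossing pattern by one pendant and one spine substitution. Hence each local pattern has $\kappa Q(\chi)=\Omega(\kappa\rho s)=\Omega(1/H)$. The nonbasic patterns thus contribute $O(R^3\log R)$, and $D(K)=O(R^5)$.

Now suppose that $D(Q)\le R^7$. Since $\nu_\chi=\Omega(R^{20})$, inequality (7) gives

$$\kappa Q(\chi)=(1+o(1))\nu_\chi\ \text{ for basic }\chi,\qquad \sum_{\chi\text{ not basic}}\kappa Q(\chi)=O(R^7). \tag{8}$$

The constant patterns show that every base frequency is at least $1/5$. A site is nonconstant with probability $O(n\rho)$.

Two leaves at distance $\ell\le1$ differ with probability at least $\ell e^{-\ell}/5$: start in a state with exit rate 1 and require exactly one substitution. By reversibility, the probability that they differ is nondecreasing in $\ell$. Every edge lies on a path between leaves, so every edge has length $O(n\rho)$. The probability of two or more substitutions at a site is consequently $O(n^4\rho^2)=o(\theta)$.

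By (8), each pendant or spine pattern must therefore receive nearly all its probability from a single substitution. In particular, every split of $K$ is present.

The probability of a specified single substitution on a specified edge is $1+o(1)$ times the product of a base frequency, a rate and the edge length. Comparing the 12 patterns of one pendant edge shows that all off-diagonal rates have the same order, so they are $\Theta(1)$. The three claims about lengths now follow from (8). $\square$

**Lemma 3:** Take a regular alignment and a binary tree $t$ refining $K$. Let $\sigma$ be the local split of $t$ at $j$, let $t/j$ be $t$ with that edge contracted, and let $N$ be the number of sites with split $\sigma$. Put $G=D(t/j)-D(t)$.

(a) If $N=0$, then $G=0$.

(b) If $\sigma$ is the cherry split, then $\frac12N\log L\le G\le2N\log L$.

(c) If $\sigma$ is a crossing split, then $G\ge\frac12N\log H$.

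*Proof:* We have $D(t)\le D(t/j)\le D(K)$. Hence $G\ge0$, and both infima can be restricted to the models described in Lemma 2. These have total length $O(n\rho)$.

*Upper bounds.* Let $Q$ be such a model on $t$, let $\ell$ be the length of the edge $\sigma$, and obtain $Q_0$ by setting that length to zero. All exit rates are at least some constant $r_0>0$. If $\chi$ does not have split $\sigma$, a history that produces $\chi$ and has a substitution on this edge must have a second substitution. Therefore

$$Q(\chi)\le e^{-r_0\ell}Q_0(\chi)+O(\ell n\rho). \tag{9}$$

By Lemma 2, $Q_0(\chi)$ is $\Omega(\nu_\chi/\kappa)$ for basic patterns, $\Omega(\rho^2)$ for cherry patterns and $\Omega(\rho s)$ for crossing patterns. Thus

$$\sum_\chi \frac{n_\chi}{Q_0(\chi)}=O\Big(n\kappa+\frac{R^3}{\rho s}\Big).$$

By (9) and $\log t\le t-1$, the sites without split $\sigma$ contribute at most

$$-\tfrac12r_0\ell(\kappa-N)+O\big(\ell\,(n^2\rho\kappa+R^4/s)\big)$$

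to $D(Q_0)-D(Q)=\sum_\chi n_\chi\log(Q(\chi)/Q_0(\chi))$. This is nonpositive, because $N=o(\kappa)$, $n^2\rho=o(1)$ and $\kappa s\ge\lambda R^{20}$. Taking the infimum over $Q$ proves (a).

If $\sigma$ is the cherry split and $\chi$ has split $\sigma$, then

$$Q(\chi)/Q_0(\chi)\le1+O(\ell/\rho^2)=O(R^7L)\le L^2.$$

This proves the upper bound in (b).

*Lower bounds.* Assume $N\ge1$. Let $Q_0$ be a model on $t/j$ as in Lemma 2, and obtain $Q$ by inserting the edge $\sigma$ with length $1/\kappa$. Every pattern has $Q(\chi)\ge e^{-1/\kappa}Q_0(\chi)$, so the sites without split $\sigma$ lose at most 1 in total log-likelihood.

A pattern $\chi$ with split $\sigma$ has $Q(\chi)=\Omega(1/\kappa)=\Omega(\theta/p)$. Under $Q_0$ it needs at least two substitutions, so $Q_0(\chi)=O(n^2\rho^2)$.

If $\sigma$ is crossing, two pendant substitutions are not enough, since they leave $n-2$ taxa in the same state. The pattern needs either three substitutions, or two with at least one on an internal edge. All internal edges have length $O(s)$, so

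$$Q_0(\chi)=O(n^2\rho s+n^3\rho^3)=O(n^2\rho s).$$

By (6), the ratio $Q(\chi)/Q_0(\chi)$ is $\Omega(L/R^2)$ in the cherry case and $\Omega(H/R^2)$ in the crossing case. Summing the logarithms over the $N$ sites and subtracting 1 gives both lower bounds. $\square$

**Lemma 4:** On the event of Lemma 1, every supergene tree $\tau_\beta$ refines $K$. Let $U_j$ and $V_j$ be the numbers of cherry and crossing sites at $j$ in the genes of $\beta$.

(a) Given the data, the resolutions at the nodes with $U_j=V_j=0$ are independent and uniform.

(b) If $U_j>0$ and $V_j=0$, then $\tau_\beta$ contains cherry $j$.

(c) If $\tau_\beta$ contains cherry $j$, then $V_j\le8U_j/A$.

*Proof:* A fully partitioned analysis minimizes the sum of the deviances of the genes. An unpartitioned analysis minimizes the deviance of one regular alignment. By Lemma 2, the objective is $O(R^6)$ on refinements of $K$ and at least $R^7$ on other trees.

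Fix the resolutions at all nodes except $j$. The three remaining trees have the same contraction, so the best of them maximize the total gain $G$ of Lemma 3. In case (a), all three gains are zero. The set of optimal trees is then closed under changing the resolution at $j$, which proves (a). In case (b), only the cherry has positive gain. For (c), one crossing split has at least $V_j/2$ sites, so optimality of the cherry requires $2U_j\log L\ge\frac14V_j\log H$. $\square$

**Comments:** Let $Z_{\beta j}$ indicate that $\tau_\beta$ contains cherry $j$ and that no gene of $\beta$ vetoes it. By Lemmas 1 and 4, we may compute these indicators jointly in the ideal model, using an independent three-sided coin for each tie. For fixed $\beta$ they are then independent over $j$, with mean $y_{|\beta|}$.

Call a veto by $g\in\beta$ **overruled** if $\tau_\beta$ nevertheless contains the cherry. The variables $N_{gj}$ have a finite exponential moment. By Chernoff's bound there is a constant $C=C(f,\lambda)$, independent of $A$, such that for $p\le e^m$, with high probability every gene has at most $Cm$ local sites. Lemma 4(c) then gives, for all $\beta$ at once,

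$$\#\{\text{overruled vetoes in }\beta\}\le 8C|\beta|m/A. \tag{10}$$

**Lemma 5:** Let $w_j$ be the total weight of the supergene trees that contain cherry $j$.

(a) On the event of Lemma 1, for every binning and all nonnegative weights summing to 1, every ASTRAL tree contains at most $3\sum_jw_j$ cherries.

(b) Suppose that the genes are divided in advance into groups of maximum size $o(p/\log m)$, and that each group is binned by a rule depending only on the states of its genes. Suppose also that, for some fixed $\eta>0$, the ideal model gives
$$\mathbb E\sum_\beta\frac{|\beta|}{p}Z_{\beta j}\ge\frac13+\eta\quad\text{for every }j,$$
where the sum is over the bins. Then ASTRAL returns the unrooted topology of $S$ with high probability.

*Proof:* All input trees refine $K$. A set of four taxa is either resolved by $K$, or has its topology determined by the resolution at a single node. A refinement of $K$ that takes a heaviest resolution at each node therefore maximizes the score of every quartet simultaneously.

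Any optimal tree must do the same. It therefore displays all quartets of $K$, refines $K$, and takes a heaviest resolution at each node. In particular, it contains cherry $j$ only if $w_j\ge1/3$. This proves (a).

For (b), the coupling gives $\mathbb Ew_j\ge\frac13+\eta-o(1)$. Exchanging $a_j$ and $a'_j$ preserves the model, the states and the binning, and it exchanges the two crossing splits at $j$. Each of these thus has expected weight at most $(1-\mathbb Ew_j)/2\le1/3$.

The weight of a split is a sum of independent contributions from the groups. By Hoeffding's inequality, it deviates from its mean by $\eta/4$ with probability $o(1/m)$. A union bound shows that the cherry is strictly heaviest at every node. $\square$

We can now treat all binnings at once.

**Theorem 1:** Fix $f,\lambda>0$ and $0<\varepsilon<1$. Put $b_0=\lceil v^{-1}\log(4/\varepsilon)\rceil$ and $c=\varepsilon^2/(16b_0)$. If $A$ is sufficiently large and $p\le e^{cm}$, then with high probability:

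(a) for every nonempty set $\beta$ of genes, the number of cherries in $\tau_\beta$ is within $\varepsilon m$ of $y_{|\beta|}m$;

(b) for every binning and all nonnegative weights summing to 1, the ASTRAL tree contains at most $3(Y+\varepsilon)m$ cherries, where $Y$ is given by (3).

Conversely, for any $A\ge2$ and with no upper bound on $p$:

(c) a binning fixed in advance, with weights $|\beta|/p$, maximum bin size $o(p/\log m)$ and $Y\ge\frac13+\varepsilon$, yields $S$ with high probability. In particular, the unbinned analysis does so whenever $p/\log m\to\infty$.

*Proof:* We have $(1-v)^{b_0}\le\varepsilon/4$. There are at most $p^{b_0}\le e^{\varepsilon^2m/16}$ nonempty sets of at most $b_0$ genes. An average of $m$ independent indicators deviates from its mean by more than $\varepsilon/4$ with probability at most $2e^{-\varepsilon^2m/8}$. Hence, with high probability:

- every $\beta$ with $|\beta|\le b_0$ has $|\sum_jZ_{\beta j}-y_{|\beta|}m|\le\varepsilon m/4$;
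- every set of exactly $b_0$ genes leaves at most $\varepsilon m/2$ cherries without a veto.

Assume also (10), and take $A\ge16Cb_0/\varepsilon$. For any $\beta$, let $\beta'$ consist of the $\min(|\beta|,b_0)$ genes of $\beta$ with the fewest vetoes overruled by $\tau_\beta$. By (10), these genes have at most $\varepsilon m/2$ overruled vetoes in total.

If $|\beta|\le b_0$, then $\beta'=\beta$. The number of cherries in $\tau_\beta$ is then at least $\sum_jZ_{\beta j}$ and exceeds it by at most $\varepsilon m/2$.

If $|\beta|>b_0$, each cherry of $\tau_\beta$ either has no veto from $\beta'$ or overrules one. There are thus at most $\varepsilon m$ cherries, while $0\le y_{|\beta|}\le\varepsilon/4$. This proves (a).

By (a), $\sum_jw_j\le(Y+\varepsilon)m$, so (b) follows from Lemma 5(a). Part (c) is Lemma 5(b) with the bins as groups. Its last sentence follows from (2). $\square$

**Corollary 1:** Fix $\lambda>0$ and $0<\mu\le1$. For every sufficiently small $f$ there are $c,\delta>0$ and $A$ such that the following holds with high probability whenever $p/\log m\to\infty$ and $p\le e^{cm}$. The unbinned analysis returns $S$, and every binning that merges a fraction $\mu$ makes ASTRAL miss at least $\delta m$ branches of $S$.

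*Proof:* Put $u_0=1/(1+\lambda)$. As $f\to0$,

$$y_b\to\Big(\tfrac13+\tfrac23u_0\Big)^b-\tfrac23u_0^b .$$

This limit equals $1/3$ for $b=1$. It is less than $1/3$ for $b\ge2$, by strict convexity of $t\mapsto t^b$. Also $y_b\le(1-v)^b\le1/4$ for all large $b$, uniformly in $f\le1$.

Hence there is $\gamma>0$ such that, for all small $f$, we have $y_b\le\frac13-\gamma$ for every $b\ge2$ and $y_1\le\frac13+\mu\gamma/2$. Every binning that merges a fraction $\mu$ then has $Y\le\frac13-\mu\gamma/2$. Apply Theorem 1 with $\varepsilon=\mu\gamma/4$, and take $\delta=3\mu\gamma/4$. $\square$

The sharp threshold uses two standard results.

- *The method of types* [12]. The empirical distribution of $m$ independent samples from a law $P$ on four points lies in a set $\Gamma$ with probability at most $(m+1)^4\exp(-m\inf_{P'\in\Gamma}\mathrm{KL}(P'\|P))$.
- *Vizing's theorem* [13]. The edges of a simple graph of maximum degree $\Delta$ can be partitioned into $\Delta+1$ matchings.

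**Theorem 2:** Fix $f>0$, $0<\mu\le1$ and $\alpha>0$. Let $q=1-\frac23e^{-f}$, and define $\mu_0,x_\mu,I_q$ by (4) and (5). For all sufficiently large $\lambda$, and then all sufficiently large $A$, the following hold with high probability.

(a) If $\mu<\mu_0$ and $p/\log m\to\infty$, some binning fixed in advance merges a fraction $\mu$ and yields $S$.

(b) If $\mu>\mu_0$, $\alpha<I_q(x_\mu)$ and $p\le e^{\alpha m}$, every binning that merges a fraction $\mu$ makes ASTRAL miss $\Omega(m)$ branches.

(c) If $\mu>\mu_0$, $\alpha>I_q(x_\mu)$ and $p\ge e^{\alpha m}$, some binning merges a fraction $\mu$ and yields $S$.

*Proof:* As $\lambda\to\infty$, we have $u\to0$ and $v\to1-q$. By (4), $\mu x_\mu+(1-\mu)q=1/3$ and $x_\mu<q$. Moreover, $x_\mu>q^2$ exactly when $\mu>\mu_0$. The function $I_q$ is strictly convex with its minimum at $q^2$, so it increases on $[q^2,q]$. It is at most $\log2$.

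(a) Pair a fraction $\mu+o(1)$ of the genes, using one triple if necessary. As $\lambda\to\infty$,
$$\mu y_2+(1-\mu)y_1\to q-\mu q(1-q)>\tfrac13.$$
Theorem 1(c) applies.

(b) Choose $x\in(q^2,x_\mu)$ with $I_q(x)>\alpha$, and put $q'=1-v$. For large $\lambda$,

$$q'^2<x<q',\qquad I_{q'}(x)>\alpha,\qquad\mu x+(1-\mu)q'<\tfrac13.$$

Work in the ideal model, and let $F_g$ be the set of cherries that gene $g$ does not veto. Call $g$ *typical* if $\big||F_g|/m-q'\big|\le\eta$. By the method of types, two given genes are both typical and satisfy $|F_g\cap F_h|\ge xm$ with probability at most $(m+1)^4e^{-mJ_\eta}$. By compactness and the monotonicity of $I_{q'}$, the exponent $J_\eta$ tends to $I_{q'}(x)$ as $\eta\to0$. Fix $\eta>0$ with

$$J_\eta>\alpha,\qquad\mu x+(1-\mu)q'+4\eta<\tfrac13.$$

Call a gene *exceptional* if it is not typical or belongs to such a pair. A given gene is exceptional with probability $o(1)$. With high probability there are therefore $o(p)$ exceptional genes. In any binning, the bins in which at least half the genes are exceptional have total weight $o(1)$.

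In each other bin $\beta$, choose the $\min(2,|\beta|)$ nonexceptional genes with the fewest overruled vetoes. Since $\alpha<1$, inequality (10) applies. The chosen genes have at most $32Cm/A$ overruled vetoes in total, which is at most $\eta m$ for large $A$.

Thus $\tau_\beta$ has at most $(x+\eta)m$ cherries if $|\beta|\ge2$, and at most $(q'+2\eta)m$ if $|\beta|=1$. Because $x<q'$, every binning that merges a fraction $\mu$ satisfies

$$\frac1m\sum_jw_j\le\mu x+(1-\mu)q'+2\eta+o(1)\le\frac13-\eta.$$

By Lemma 5(a), ASTRAL misses at least $3\eta m$ cherries.

(c) Choose $x\in(x_\mu,q)$ and $\alpha'$ with $I_q(x)<\alpha'<\alpha$, and now put $q'=1-u-v$. For large $\lambda$,

$$q'^2<x<q',\qquad I_{q'}(x)<\alpha',\qquad\mu x+(1-\mu)q'>\tfrac13.$$

Divide the genes in advance into groups with sizes between $M$ and $2M$, where $M=\lceil e^{\alpha'm}\rceil=o(p/\log m)$. Let $P_g$ be the set of nodes at which $g$ has state $+$. Within a group, join $g$ and $h$ if $|P_g|=|P_h|$ and $|P_g\cap P_h|\ge xm$.

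Choose a maximum matching by a fixed rule that depends only on this graph. Make its pairs into bins, in a fixed order, until a fraction $\mu$ of the group is merged. If the pairs run out, add all remaining genes to the last bin, or make them one bin if there is none. Any other genes stay alone.

We check the hypothesis of Lemma 5(b) in the ideal model. With high probability, all but $o(M)$ genes of a given group have $|P_g|=r$ for some $r$ with $|r-q'm|\le m^{2/3}$. Given such a gene, the other genes are its neighbors independently, with a probability that depends only on $r$. With $i=\lceil xm\rceil$, Stirling's formula bounds this probability below by

$$\binom ri\binom{m-r}{r-i}q'^{\,r}(1-q')^{m-r}=e^{-mI_{q'}(x)+o(m)}.$$

The expected degree is therefore exponentially large. By Chernoff's bound, with high probability every such gene has degree within a factor $1\pm1/m$ of the mean for its value of $r$. Edges join only genes with the same $r$. Applying Vizing's theorem for each $r$ and taking the largest matching gives a matching that covers all but $o(M)$ genes.

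Each matched pair has $\sum_jZ_{\beta j}\ge xm$. All but $o(M)$ singletons have $\sum_jZ_{\beta j}\ge(q'-o(1))m$. Consequently

$$\frac1m\sum_j\mathbb E\sum_\beta\frac{|\beta|}pZ_{\beta j}\ \ge\ \mu x+(1-\mu)q'-o(1).$$

Permuting the nodes preserves the ideal model and leaves the graphs unchanged. The expectation is thus the same for every $j$, and Lemma 5(b) completes the proof. $\square$

Finally, we turn to the algorithm of [3]. There, two genes *conflict* if their ML trees have incompatible branches, each with bootstrap support at least $B$. Conflicting genes never share a bin, and a gene starts a new bin only if it conflicts with a member of every existing bin. We use only these properties. Bootstrap support means the exact probability over resampling and tie-breaking.

**Theorem 3:** Fix $B$ with $1-\frac2{3e}<B<1$, and fix $f>0$ and $0<\varepsilon<1$. For every sufficiently small $\lambda$ there are $c>0$ and $A$ such that, for $p=\lfloor e^{cm}\rfloor$, the following holds with high probability. Weighted statistical binning with threshold $B$, followed by ASTRAL, recovers at most $\varepsilon m$ cherries, and the unbinned analysis returns $S$.

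*Proof:* Take $b_0$, $c$ and $A$ from Theorem 1, applied with $\varepsilon/4$. For $\lambda\le1$ we have $v\ge e^{-f}\lambda/3$. Hence $c\ge c_1\lambda$, where $c_1>0$ depends only on $f$ and $\varepsilon$.

Work on the event of Lemma 1, and suppose that $N_{gj}\le1$. With probability at least $1/e-o(1)$, a bootstrap replicate of $g$ is regular and has no local site at $j$. By Lemmas 2 and 3(a), the three resolutions at $j$ are then equally likely. Every local split at $j$ therefore has support at most $1-\frac2{3e}+o(1)<B$.

In the ideal model, $\Pr(N_{gj}\ge2)\le C_1\lambda^2$, where $C_1$ depends only on $f$. Put $\delta=2C_1\lambda^2$. With high probability, all but $o(p)$ genes have at most $\delta m$ local splits with support at least $B$. The number of sets of at most $\delta m$ local splits is at most $(3e/\delta)^{\delta m}$. For small $\lambda$ this is at most $e^{cm/2}$, because $\lambda^2\log(1/\lambda)=o(\lambda)$.

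All ML gene trees refine $K$, so conflicts involve only local splits. Two genes with the same supported local splits do not conflict with each other, and they conflict with the same other genes. If one of them has started a bin, the other is compatible with every member of that bin, and so cannot start another.

The number of bins is thus at most $e^{cm/2}+o(p)=o(p)$. Bins with fewer than $b_0$ genes have total weight $o(1)$, so $Y\le\varepsilon/16+o(1)$. By Theorem 1(b), ASTRAL recovers at most $3(\varepsilon/16+\varepsilon/4+o(1))m\le\varepsilon m$ cherries. The unbinned claim is Theorem 1(c). $\square$
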